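# Generalization in quantum machine learning without chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum model is fitted to $N$ examples and then judged on new ones. Caro et al. proved that, with $T$ trainable gates, its generalization error is $\mathcal O(\sqrt{T\log T/N})$. They extended this bound to shared gates, variable architectures, and gates that move little during training. Their proof passes through covering numbers, Rademacher complexity, and chaining. In this work, we give an elementary proof of the most general form of their theorem, with explicit constants and without any of these tools. The generalization error is a polynomial in the entries of the gates. By Cramer's rule, its maximum is determined up to a factor of two by a finite set of circuits that depends on neither the data nor $N$. Hoeffding's inequality and a union bound finish the proof. We also show that one boundary case of the original statement needs an extra term, which we supply.

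## I. Introduction

A machine learning model is useful only if its performance on the training data carries over to new data. Classical learning theory guarantees this by bounding the gap between the two for all settings of the model at once [1, 2].

For quantum machine learning (QML), the standard guarantee of this kind is due to Caro, Huang, Cerezo, Sharma, Sornborger, Cincio, and Coles [3]. They showed that the amount of data needed is controlled by the number of trainable gates, whatever the dimension of the Hilbert space. Their "mother theorem" also accounts for gate sharing, for the choice of architecture, and for the distance each gate travels during optimization.

However, the proof is considerably more involved than the statement. The natural argument applies Hoeffding's inequality to each point of an $\varepsilon$-net of circuits. A net incurs an *additive* error $\varepsilon$, so it must be refined as the sample size $N$ grows, and a spurious $\log N$ enters the bound. To remove it, Ref. [3] symmetrizes the empirical process and chains together nets at all scales.

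In this work, we show that the natural argument gives the full theorem once the net is replaced by a set with *multiplicative* error. We construct a finite set $Z$ of gate settings such that, for every data set of every size,

$$
\max_{\text{all settings}}|\operatorname{gen}|\;\le\;2\max_{Z}|\operatorname{gen}|, \tag{1}
$$

where $\operatorname{gen}$ is the generalization error. A factor of two is harmless however small the error is, so $Z$ never needs refining. Such *norming sets* are known in approximation theory [4, 5]. We prove their existence in a few lines of linear algebra.

The complete proof occupies Appendix B and Appendices C.1–C.2. Its only probabilistic tools are Hoeffding's inequality and the union bound.

## II. Results

### A. Framework

We work in the setting of Ref. [3]. An *architecture* for a quantum machine learning model (QMLM) is a circuit with $T\ge1$ trainable gates and any number of fixed, possibly global, quantum channels. Each trainable gate is a channel on $\kappa$ qubits, with $\kappa$ constant. Gate $t$ occupies $M_t\ge 1$ positions in the circuit, and we write $M=\max_t M_t$.

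Let $\mathcal C$ be the set of all $\kappa$-qubit channels. A *setting* $\boldsymbol\alpha$ consists of an architecture and gates $(\mathcal E_1,\dots,\mathcal E_T)\in\mathcal C^T$. It determines the channel $\mathcal E^{\rm QMLM}_{\boldsymbol\alpha}$ of the whole circuit. Parameterizing the gates, or restricting them, only selects a subset of $\mathcal C^T$. Our bounds hold on all of $\mathcal C^T$.

An example $(x,y)$ specifies, measurably, an input state $\rho(x)$ and a Hermitian observable with $\|O^{\rm loss}_{x,y}\|\le C_{\rm loss}$. The loss is

$$
\ell(\boldsymbol\alpha;x,y)=\operatorname{Tr}\!\big[O^{\rm loss}_{x,y}\,(\mathcal E^{\rm QMLM}_{\boldsymbol\alpha}\otimes\operatorname{id})(\rho(x))\big]\in[-C_{\rm loss},C_{\rm loss}].
$$

For training data $S=\{(x_i,y_i)\}_{i=1}^N$ drawn i.i.d. from a distribution $P$, the *generalization error* is the prediction error minus the training error:

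$$
\operatorname{gen}(\boldsymbol\alpha)=\mathbb E_{(x,y)\sim P}\,\ell(\boldsymbol\alpha;x,y)-\frac1N\sum_{i=1}^N\ell(\boldsymbol\alpha;x_i,y_i).
$$

Each architecture has reference gates $\mathcal E_t^0\in\mathcal C$ chosen independently of $S$, such as the initial point of the optimizer. We put $\Delta_t=\|\mathcal E_t-\mathcal E^0_t\|_\diamond$. The output of an arbitrary training procedure is denoted $\boldsymbol\alpha^*$. Logarithms are natural.

### B. Analytical Results

We first list the four guarantees of Ref. [3]. Each holds with high probability over $S$. As in that work, these statements treat $C_{\rm loss}$ and the confidence level as constants and suppress the resulting additive $\mathcal O(1/\sqrt N)$.

**Theorem 1 (Basic QMLM).** For a fixed architecture in which every trainable gate is used once,

$$\operatorname{gen}(\boldsymbol\alpha^*)\in\mathcal O\Big(\sqrt{\tfrac{T\log T}{N}}\Big).$$

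In our proof, $T$ sets the number of variables of a polynomial. Reusing gates raises only its degree, which costs a logarithm.

**Theorem 2 (Gate-sharing QMLM).** For any fixed architecture,

$$\operatorname{gen}(\boldsymbol\alpha^*)\in\mathcal O\Big(\sqrt{\tfrac{T\log (MT)}{N}}\Big).$$

A gate that has hardly moved can be reset to its reference value, after which it contributes no variables.

**Theorem 3 (Gate-sharing QMLM under optimization).** For a fixed architecture, with the trained gates ordered so that $\Delta_1\ge\dots\ge\Delta_T$,

$$\operatorname{gen}(\boldsymbol\alpha^*)\in\mathcal O\Big(\min_{0\le K\le T}\Big\{\sqrt{\tfrac{K\log (MT)}{N}}+\sum_{t>K}M\Delta_t\Big\}\Big).$$

Letting the data choose the architecture costs a union bound.

**Theorem 4 (Gate-sharing QMLM with variable structure).** Suppose that, for each $T$, at most $G_T$ architectures with $T$ trainable gates are allowed. With $T$ and $M$ those of the selected architecture,

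$$\operatorname{gen}(\boldsymbol\alpha^*)\in\mathcal O\Big(\sqrt{\tfrac{T\log (MT)}{N}}+\sqrt{\tfrac{\log G_T}{N}}\Big).$$

All four follow from Theorem 5 in Section IV.

## III. Discussion

### A. Impact on specific applications

Since no logarithmic factor is lost, the applications in Ref. [3] keep their guarantees. For example, a quantum convolutional neural network on $n$ qubits has $T\in\mathcal O(\log n)$ and $M\le n$. It therefore reaches generalization error $\varepsilon$ from $\mathcal O(\log^2 n/\varepsilon^2)$ examples.

### B. Related work on generalization

Every earlier proof known to us of these gate-counting bounds, without a $\log N$ factor, uses chaining or quotes a theorem proved by chaining. The table compares the proof of Ref. [3] with ours.

| Step | Ref. [3] | This work |
|---|---|---|
| Discretization | Volumetric nets at every scale | One set, from Cramer's rule and a count of monomials |
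| Concentration | McDiarmid's inequality (twice), symmetrization, Massart's lemma | Hoeffding's inequality |
| Passage to all settings | Chaining and an entropy integral | Taking a $p$-th root |
| Gates that move little | Diamond-norm perturbation, a further entropy bound, truncated chaining | Diamond-norm perturbation |
| Choice of gates and architecture | Union bounds | One weighted union bound |

The polynomial dependence of a circuit on its gates was already used in learning theory by Caro and Datta [6]. The norming-set construction is also known [4, 5]. Our contribution is to show that these two facts together replace the empirical-process part of the proof. Appendix A gives further credits.

### C. Future outlook

The argument applies to any learning model whose loss is bounded and polynomial on a compact parameter set. Chaining also handles general Lipschitz losses, such as margin losses, which lie outside the theorem of Ref. [3]. We do not know whether an equally short argument covers those.

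## IV. Methods

### A. Analytical methods

We prove the following explicit, two-sided form of the main theorem of Ref. [3]. Throughout, $d=16^\kappa$.

**Theorem 5 (Mother theorem).** Suppose that, for each $T\ge1$, at most $G_T$ architectures with $T$ trainable gates are allowed. Let $0<\delta<1$. With probability at least $1-\delta$ over $S$, the following holds simultaneously for every setting $\boldsymbol\alpha$ of every allowed architecture and every $I\subseteq\{1,\dots,T\}$, where $K=|I|$:

$$
|\operatorname{gen}(\boldsymbol\alpha)|\le C_{\rm loss}\sqrt{\frac8N\Big(3dK\log(2dMT)+\log\frac{12\,T^2G_T}{\delta}\Big)}+2C_{\rm loss}\sum_{t\notin I}M_t\Delta_t. \tag{2}
$$

If $T$ is fixed before the data are drawn, possibly as a function of $N$, then $12\,T^2$ may be replaced by $6$.

Suppose further that the training error of $\boldsymbol\alpha^*$ is replaced by the mean of $\sigma_{\rm est}$ fresh measurements of the loss observable, each on an independently and uniformly chosen training example. Then the bound for $\boldsymbol\alpha^*$ holds with probability at least $1-2\delta$ after adding $C_{\rm loss}\sqrt{2\log(2/\delta)/\sigma_{\rm est}}$.

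We first explain how Theorem 5 yields the statements of Ref. [3]. Take $\delta\le1/2$. The term $K\log(2d)$ is absorbed by $K\log(MT)$ if $MT\ge2$, and by $\log(1/\delta)$ if $MT=1$. For $K\ge1$ we also have $\log T^2\le2K\log(MT)$. Since (2) holds for all $I$ at once, we may minimize over $I$ after training:

$$
\operatorname{gen}(\boldsymbol\alpha^*)\in\mathcal O\bigg(C_{\rm loss}\min_I\bigg\{\sqrt{\frac{K\log(MT)}N}+\sum_{t\notin I}M_t\Delta_t+\sqrt{\frac{\log G_T}N}+\sqrt{\frac{\log(1/\delta)}N}\bigg\}\bigg). \tag{3}
$$

If $T=T(N)$, as written in the formal statement of Ref. [3], the minimum includes $I=\emptyset$. If $T$ depends on the sample, as that work also allows, the single choice $I=\emptyset$ carries an additional term $\sqrt{\log T/N}$. Without this term the statement is false (Remark C.3).

The supplementary version of the theorem in Ref. [3] replaces the first term of (3) by

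$$
\sqrt{\frac{K\max_t c_t\log K}{N}}+\sqrt{\frac{K\log T}{N}}+\sqrt{\frac{K\max_t (c_t\log M_t)}{N}},
$$

where $c_t\in[1,1024]$ are covering constants of the permitted gate sets. Because $c_t\ge1$, this expression is at least $\sqrt{K\log(MT)/N}$. Thus (3) implies that version too.

Theorems 1, 2, and 4 follow by taking $I=\{1,\dots,T\}$. For Theorem 3, let $I$ index the $K$ largest distances.

The proof of Theorem 5 has three steps.

1. In an $r$-dimensional space of functions, $r$ points that maximize a determinant control every function up to a factor $r$. Apply this to the power $\operatorname{gen}^p$. The dimension $r$ grows only polynomially in $p$, so $r^{1/p}\le2$ for a suitable $p$. This gives (1).
2. Apply Hoeffding's inequality at these $r$ points.
3. Reset the gates outside $I$ to their references, and take a union bound over $I$ and the architecture.

---

# Supplementary Information

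## Appendix A: Related Work

### 1. Related Work on Generalization Bounds for Quantum Machine Learning

Ref. [3] is the source of the theorem. It is also the source of three steps that we retain: the diamond-norm perturbation bound, the resetting of gates that move little, and the weights proportional to $1/(T^2G_T)$ on architectures. It contains a short warm-up proof with a single net, which gives the weaker rate $\sqrt{T\log(TN)/N}$. Ref. [7] studied covering numbers of quantum circuits independently.

Recent work follows the same two routes. Refs. [8, 9] use Dudley's entropy integral, while Ref. [10, Theorem 37] uses a single scale and keeps the logarithm of the sample size. Refs. [11, 12] bound the generalization error by quantities other than the gate count.

Ref. [6] writes circuit outputs as polynomials in the gate entries and bounds their pseudo-dimension using Warren's theorem on sign patterns. The standard passage from pseudo-dimension to a rate without $\log N$ again uses chaining. We need neither step.

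### 2. Related Work on Norming Sets

Points that maximize an interpolation determinant are called Fekete points. Their norming property is classical, and the same argument proves Auerbach's lemma. Norming sets for polynomials are also called admissible meshes [13].

The idea of applying Fekete points to a power of the polynomial, in order to obtain a constant factor, appears in Ref. [4] and in Ref. [5, Section 4.1]. Barvinok [14] uses a related tensor-power argument. Lemma C.1 is this known construction, with parameters chosen to make the count immediate.

Bounding the maximum of a random polynomial through points where it reaches a constant fraction of that maximum goes back to Salem and Zygmund [15]; see also Ref. [16].

## Appendix B: Auxiliary Lemmata

### 1. Auxiliary Lemma from Statistical Learning Theory

**Lemma B.1 (Hoeffding [17]).** Let $X_1,\dots,X_N$ be i.i.d. with values in $[-C,C]$, and let $0<\delta<1$. With probability at least $1-\delta$,

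$$\Big|\frac1N\sum_{i=1}^N X_i-\mathbb EX_1\Big|\le C\sqrt{\frac{2\log(2/\delta)}{N}}.$$

### 2. Auxiliary Lemma from Quantum Information Theory

Identify a $\kappa$-qubit channel with its real $4^\kappa\times4^\kappa$ matrix in the Pauli basis. Then $\mathcal C$ is a compact subset of $\mathbb R^d$.

**Lemma B.2.** Fix an architecture and a data set $S$.

(a) The function $\operatorname{gen}$ on $\mathcal C^T\subset\mathbb R^{dT}$ is a real polynomial of degree at most $M$ in each variable.

(b) If $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ have gates $\mathcal E_t$ and $\mathcal E'_t$, then

$$|\operatorname{gen}(\boldsymbol\alpha)-\operatorname{gen}(\boldsymbol\alpha')|\le2C_{\rm loss}\sum_{t=1}^TM_t\|\mathcal E_t-\mathcal E_t'\|_\diamond.$$

*Proof.* (a) The loss is linear in the map at each position of the circuit, and each gate fills at most $M$ positions. Hence the loss is a polynomial of degree at most $M$ in each gate entry. Each coefficient has the form $\operatorname{Tr}[O^{\rm loss}_{x,y}(\Phi\otimes\operatorname{id})(\rho(x))]$ for a fixed Hermiticity-preserving map $\Phi$, so it is real and bounded in $(x,y)$. Averaging the coefficients over $P$ and over $S$ proves the claim.

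(b) Replace $\mathcal E_t$ by $\mathcal E_t'$ at one position. By the definition of the diamond norm, the state just after that position moves by at most $\|\mathcal E_t-\mathcal E'_t\|_\diamond$ in trace norm. The later channels cannot increase this distance, so the loss changes by at most $C_{\rm loss}\|\mathcal E_t-\mathcal E'_t\|_\diamond$. Change the positions one at a time, and apply the resulting bound to both averages in $\operatorname{gen}$. ∎

## Appendix C: Analytical Results: Details and Proofs

### 1. Norming sets for polynomials

**Lemma C.1 (Norming set; cf. [4, 5]).** Let $D,M\ge1$ be integers, and let $Q\subset\mathbb R^D$ be nonempty and compact. There is a set $Z\subseteq Q$ with $|Z|\le(2DM)^{2D}$ such that every real polynomial $g$ of degree at most $M$ in each variable satisfies

$$\max_Q|g|\le2\max_Z|g|.$$

*Proof.* Put $p=2D^2M$. Let $V$ be the space of functions on $Q$ given by real polynomials of degree at most $pM$ in each variable, and let $r=\dim V$. Counting monomials, and using $2j\le2^j$ with $j=DM$, gives

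$$r\le(pM+1)^D\le(2pM)^D=(2DM)^{2D}\le2^p.$$

Take a basis $f_1,\dots,f_r$ of $V$ and write $\varphi(z)=(f_1(z),\dots,f_r(z))$. By compactness, we can choose $z_1,\dots,z_r\in Q$ to maximize

$$\big|\det\big(\varphi(z_1),\dots,\varphi(z_r)\big)\big|.$$

The $f_i$ are linearly independent on $Q$, so the vectors $\varphi(z)$ span $\mathbb R^r$ and the maximum is positive. Set $Z=\{z_1,\dots,z_r\}$.

For $z\in Q$, expand $\varphi(z)=\sum_j\lambda_j\varphi(z_j)$. By Cramer's rule, $\lambda_j$ is the determinant with $z_j$ replaced by $z$, divided by the original determinant. Maximality gives $|\lambda_j|\le1$. By linearity, $f(z)=\sum_j\lambda_jf(z_j)$ for every $f\in V$. Taking $f=g^p\in V$ yields

$$|g(z)|^p\le r\max_Z|g|^p\le2^p\max_Z|g|^p.$$

Now take $p$-th roots. ∎

### 2. Prediction error bounds for quantum machine learning models

#### Fixed architecture

We allow zero trainable gates in the next statement, with the convention $0\log0=0$.

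**Theorem C.2.** Fix a circuit with $K\ge0$ trainable gates, each used at most $M$ times, and let $0<\delta<1$. With probability at least $1-\delta$ over $S$,

$$\max_{\mathcal C^K}|\operatorname{gen}|\le C_{\rm loss}\sqrt{\frac8N\Big(2dK\log(2dKM)+\log\frac2\delta\Big)}.$$

*Proof.* For $K=0$ there is only one setting, and Lemma B.1 applies directly. Otherwise, let $Z$ be the set from Lemma C.1 for $Q=\mathcal C^K$ and $D=dK$. It does not depend on $S$. By Lemma B.1 and a union bound, with probability at least $1-\delta$,

$$\max_Z|\operatorname{gen}|\le C_{\rm loss}\sqrt{\frac{2\log(2|Z|/\delta)}N}.$$

By Lemmata B.2(a) and C.1, the maximum over $\mathcal C^K$ is at most twice the left-hand side. Finally, $\log|Z|\le2dK\log(2dKM)$. ∎

#### Mother theorem

*Proof of Theorem 5.* Give each allowed architecture $A$ with $T$ trainable gates the weight $w_A=1/(2T^2G_T)$. If $T$ is fixed in advance, consider only that value of $T$ and use $w_A=1/G_T$. In both cases, $\sum_Aw_A\le1$.

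For each $A$ and each $I\subseteq\{1,\dots,T\}$, freeze the gates outside $I$ at their references. The resulting circuit has $K=|I|$ trainable gates and does not depend on $S$. Apply Theorem C.2 to it with failure probability

$$\delta_{A,I}=\tfrac13\,\delta\,w_A\,T^{-|I|}.$$

Since $\sum_IT^{-|I|}=(1+1/T)^T<3$, these probabilities sum to at most $\delta$. Hence, with probability at least $1-\delta$, all the resulting bounds hold. Assume that they do.

Take any setting $\boldsymbol\alpha$, with architecture $A$, and any $I$. Obtain $\boldsymbol\alpha'$ from $\boldsymbol\alpha$ by resetting the gates outside $I$ to their references. The bound for $(A,I)$ gives

$$|\operatorname{gen}(\boldsymbol\alpha')|\le C_{\rm loss}\sqrt{\frac8N\Big(2dK\log(2dKM)+K\log T+\log\frac6{w_A\delta}\Big)},$$

and Lemma B.2(b) gives

$$|\operatorname{gen}(\boldsymbol\alpha)|\le|\operatorname{gen}(\boldsymbol\alpha')|+2C_{\rm loss}\sum_{t\notin I}M_t\Delta_t.$$

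Since $2dK\log(2dKM)+K\log T\le3dK\log(2dMT)$, this proves (2) and its variant for fixed $T$.

For the last assertion, condition on $S$ and $\boldsymbol\alpha^*$. The $\sigma_{\rm est}$ measurement outcomes are then i.i.d. in $[-C_{\rm loss},C_{\rm loss}]$, and their expectation is the training error. Apply Lemma B.1 and add the two failure probabilities. ∎

### 3. Remarks on the statement

The following remarks are not needed for the proof.

**Remark C.3 (The case $K=0$ with sample-dependent $T$).** In this case the term $\log T$ in (2) cannot be dropped.

Let $x$ be uniform on $\{0,1\}^m$ and let $N=2^{m-1}$. Encode $x$ in the computational basis, next to a flag qubit and $\kappa$ spare qubits, all in the state $|0\rangle$. List the subsets of $\{0,1\}^m$ as $B_1,\dots,B_{4^N}$. For each $T\le4^N$, allow one architecture. Its fixed part flips the flag exactly when $x\notin B_T$, and its $T$ trainable gates act on the spare qubits. The loss observable is $|1\rangle\langle1|$ on the flag.

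The learner picks the $T$ for which $B_T$ is the set of training inputs, and moves no gate. The training error is $0$ and the prediction error is at least $1/2$. Yet $G_T=1$ and every $\Delta_t$ vanishes. Without the extra term, the $K=0$ bound would be $\mathcal O(\sqrt{\log(1/\delta)/N})$, which fails for large $m$.

**Remark C.4 (Unequal numbers of uses).** Lemma C.1 holds, with the same proof, for degrees $m_1,\dots,m_D\ge1$ in the individual variables whenever $\prod_im_i\le M^D$. Indeed, the monomial count becomes $\prod_i(pm_i+1)\le(2pM)^D$. In Theorem C.2 we may therefore take $M$ to be the geometric mean of the $M_t$, rounded up. This recovers the refined gate-sharing rate $\sqrt{(T\log T+\sum_t\log M_t)/N}$ of Ref. [3].

**Remark C.5 (Multiple copies and data re-uploading).** Parallel copies of a QMLM form a single gate-sharing circuit, so Theorem 5 covers them. The fixed channels may also depend on $x$. They still have diamond norm one, so the coefficients in Lemma B.2(a) remain bounded in $(x,y)$, and the rest of the proof is unchanged.
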